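# The Exact Contamination–Retention Frontier of Partial Causal Learning for Selective Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective conformal prediction calibrates each target on interventions that are believed not to affect it. Existing bounds on the contamination of these calibration sets stay proportional to the miss rate of the underlying tests, however large the screen. We determine how far such bounds can be improved, over all causal DAGs and all selectors, when the tests are independent with fixed, known error rates. If every gene is perturbed, contamination can vanish if and only if the selector must retain at most a fraction $\sqrt3-1\approx73.2\%$ of the safe intervention–target pairs. We find this threshold for every fraction of perturbed genes and give the minimax contamination above it in closed form. Below it, an algorithm based on two matrix products attains the optimal rate up to a logarithmic factor and gives a computable contamination bound for every target. The lower bound comes from three-layer DAGs, and its sharpness from an extremal inequality for partial orders.

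## 1 Introduction

Split conformal prediction has finite-sample coverage when the calibration scores are exchangeable with the test score (Vovk et al., 2005). Under interventions, this may hold only among the interventions that leave the target unaffected. Asiaee, Aryan and Long (2026), henceforth AAL, propose to learn these *safe* interventions from noisy tests. They bound the loss of coverage in terms of the *contamination*, the share of selected interventions that are not safe.

**Motivating application: genome-scale screens.** A large perturbation screen contains many tests, each of limited power. The tests are related, because a descendant of a descendant is a descendant. AAL point out that this allows interventions to share information. Their contamination bound, however, does not improve as the screen grows, and they leave open how to obtain a usable high-confidence bound. They also observe that discarding a safe intervention is the cheaper error. We ask how many safe interventions must be discarded to obtain clean calibration sets.

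**Contributions.**

1. **An exact frontier.** We compute the asymptotic minimax contamination at each retention level up to that of the individual tests (Theorem 1). It is zero up to an explicit threshold and then grows quadratically. The threshold does not depend on the error rates.
2. **Vanishing contamination with a computable bound.** With $n$ interventions and retention below the threshold, we admit only $O(\sqrt{n\log n})$ unsafe interventions per target (Theorem 2). This gives a conformal correction that needs no true labels. Order $\sqrt n$ per target is unavoidable (Theorem 3).
3. **The assumptions that matter.** The threshold persists under weak dependence, unequal power and continuous test statistics. It drops to zero if the false-positive rate is known only through an upper bound, as in AAL's assumptions.

**Organization.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the frontier, Section 5 the algorithms and Section 6 the recovery guarantees. Section 7 evaluates the formulas and Section 8 concludes. The Supplementary Material contains the proofs.

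## 2 Related Work

**Conformal prediction under contamination.** Clarkson et al. (2024) bound coverage under Huber contamination, and Zhang et al. (2026) study interval length in that model. Wang (2026) analyzes trimmed calibration sets. These works concern the consequences of contamination. We study how much of it a causal selector can avoid.

**Ancestral relations from perturbations.** Nested effects models use noisy subset relations between affected sets, with a binary error model like ours (Markowetz et al., 2005; Tresch and Markowetz, 2008). Magliacane et al. (2016) combine uncertain ancestral statements through logical constraints. Bello and Honorio (2018) and Panayiotou and Şimşek (2026) obtain exact recovery by making each test reliable. Our tests keep constant error rates, so exact recovery is impossible. The first round of our Algorithm 1 is a noise-tolerant version of AAL's upstream intersection.

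**Multiple testing on graphs.** Contamination is a false discovery proportion in which a discovery declares a pair safe. Chi (2007) shows that bounded likelihood ratios put a floor under such error rates in unstructured problems. The closest statistical work is Rebafka et al. (2019), who obtain false discovery control with asymptotically optimal power in a noisy stochastic block model. Our Algorithm 2 also pools tests within blocks, but we assume no block model and solve for the worst case over all DAGs.

**Large partial orders.** Kleitman and Rothschild (1975) show that almost all partial orders have three layers. Dhar (1978) and Prömel et al. (2001) count orders of a given density by optimizing over layered structures, and the latter use the regularity lemma. Our hard instances come from that family, and our extremal problem is of the same type. We also use the weight shifting of Motzkin and Straus (1965) and the weak regularity lemma of Frieze and Kannan (1999). To our knowledge, the selection threshold and the frontier are new.

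## 3 Noisy Screens and Selective Calibration

Let $G$ be an arbitrary DAG on $V=[p]$. The nodes in a known set $\mathcal A\subseteq V$ of size $n$ are perturbed, and all are candidates for calibration. Limits are taken as $n\to\infty$ with $n/p\to\kappa\in(0,1]$.

For $a\in\mathcal A$ and $i\in V$, put $Z_{ai}=\mathbf 1\{i\in\operatorname{desc}(a)\}$, where $a\in\operatorname{desc}(a)$. We identify binary matrices with subsets of $\mathcal A\times V$. A pair is *safe* if $Z_{ai}=0$. By acyclicity, the number $N$ of safe pairs is at least $n(n-1)/2$.

We observe $S_{ai}\in\{0,1\}$, the outcome of a test of whether $a$ affects $i$.

**Assumption 1 (Noisy screen).** The $S_{ai}$ are independent. We have $\mathbb P(S_{ai}=1)=\epsilon_{\rm fp}$ on safe pairs and $\mathbb P(S_{ai}=0)=\epsilon_{\rm fn}$ on unsafe pairs. Both rates are known positive constants, and $\gamma=1-\epsilon_{\rm fp}-\epsilon_{\rm fn}>0$.

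Write
$$r=\frac{\epsilon_{\rm fn}}{1-\epsilon_{\rm fp}},\qquad X_{ai}=\frac{S_{ai}-\epsilon_{\rm fp}}{\gamma},$$
so that $r<1$ and $\mathbb EX=Z$.

### 3.1 Contamination and retention

A *selector* is a possibly randomized map from $S$ to a set $T\subseteq\mathcal A\times V$. Target $i$ is calibrated on $\widehat{\mathcal A}(i)=\{a:(a,i)\in T\}$. Define
$$\operatorname{con}(T)=\frac{|T\cap Z|}{\max(|T|,1)},\qquad \operatorname{ret}(T)=\frac{|T\setminus Z|}{N}.$$
The first is AAL's contamination fraction, averaged over targets with weights $|\widehat{\mathcal A}(i)|$. The second is the share of the oracle's calibration data that is kept.

**Definition 1 (Minimax contamination).** Let $\delta^*(\tau,\kappa)$ be the infimum of the numbers $\delta\ge0$ such that, for every $\eta>0$, some sequence of selectors satisfies
$$\sup_G\ \mathbb P\big(\operatorname{ret}(T)<\tau-\eta\ \text{ or }\ \operatorname{con}(T)>\delta+\eta\big)\to0 .$$

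### 3.2 Existing selectors

The *entrywise* selector keeps the pairs with $S_{ai}=0$. Its retention tends to $1-\epsilon_{\rm fp}$, and its contamination odds $|T\cap Z|/|T\setminus Z|$ are asymptotically $r|Z|/N$. In the worst case these odds tend to $r(2-\kappa)/\kappa$.

AAL's Algorithm 1 discards $(a,i)$ only if $S_{ai}=1$ and $S_{bi}=1$ for every $b$ with $S_{ba}=1$. It therefore admits every contaminant that the entrywise selector admits. Their contamination bound assumes that every such $b$ is a true ancestor of $a$. Under Assumption 1, the algorithm eventually reduces to pooled calibration.

**Proposition 1 (Exact intersections degenerate).** For every $G$, with probability at least $1-np(1-\epsilon_{\rm fp}\epsilon_{\rm fn})^n$, AAL's Algorithm 1 selects every pair $(a,i)$ with $a\ne i$.

## 4 The Contamination–Retention Frontier

### 4.1 Main theorem

Let $\kappa_0=(5+\sqrt5)/10\approx0.724$, and define
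$$\tau_*=\tau_*(\kappa)=\begin{cases}\dfrac{3\kappa}{1+\kappa+2\sqrt{1-\kappa+\kappa^2}},&\kappa\le\kappa_0,\\[3mm] \sqrt{4-1/\kappa}-1,&\kappa\ge\kappa_0.\end{cases}$$
Both branches equal $\varphi=(\sqrt5-1)/2$ at $\kappa_0$, and $\tau_*(1)=\sqrt3-1$.

**Theorem 1 (Exact frontier).** Under Assumption 1, for $\tau\in(0,1)$ we have $\delta^*(\tau,\kappa)=0$ if and only if $\tau\le\tau_*$. For $\tau\le1-\epsilon_{\rm fp}$,
$$\frac{\delta^*}{1-\delta^*}=\frac{\epsilon_{\rm fn}}{1-\epsilon_{\rm fp}}\cdot\frac{\big(\sqrt{1-\tau_*}-\sqrt{1-\tau}\,\big)_+^2}{\tau\,\tau_*}.\tag{1}$$
For larger $\tau$, the right side remains a lower bound.

**Example 1 (The hardest graphs).** Let $\kappa=1$, and split the genes into layers $L_1,L_2,L_3$ with proportions $2-\sqrt3$, $2\sqrt3-3$ and $2-\sqrt3$. Include every edge from $L_1$ to $L_3$. Include each edge from $L_1$ to $L_2$, and from $L_2$ to $L_3$, independently with a small probability.

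Every outcome is transitively closed, so the other tests say nothing about a pair of the second kind. These undecided pairs make up about $24.9\%$ of all pairs. Another $67.9\%$ are safe in every outcome. A selector that retains more than $67.9/(67.9+24.9)\approx73.2\%$ of the safe pairs must accept undecided pairs on the evidence of a single test.

### 4.2 An extremal inequality

The next lemma is the reason that no DAG is harder. Put $\rho=(1-\tau_*)/\tau_*$ and $\lambda=(1-\kappa)/\kappa$. In a strict partial order, $u\lessdot v$ denotes a *cover pair*: $u\prec v$ and no element lies between them.

**Lemma 1 (Cover pairs).** Let $P=P_1\sqcup P_2$ be a finite strict partial order in which every element of $P_2$ is maximal. Let $w\ge0$ be weights with total $1$ on $P_1$ and total $\lambda$ on $P_2$. Then
$$\sum_{u\lessdot v}w_uw_v\ \le\ \rho\sum_{u\in P_1,\ v\in P,\ u\not\prec v}w_uw_v ,$$
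where the right sum includes $u=v$. Equality holds for a three-layer order.

## 5 Algorithms

### 5.1 Selection by double intersection

Let $Q(i)$ consist of the genes affected by almost all ancestors of $i$ in $\mathcal A$. If $a$ is an ancestor of $i$, then $i\in Q(a)$. By double counting, most ancestors of $i$ also affect almost all of $Q(i)$. We discard a pair when it passes both checks.

**Algorithm 1 (Double intersection).** *Input:* $S$ and $\theta\in(0,1)$.

1. Set $t=\gamma^{-2}\sqrt{2n\log p}$.
2. For distinct $i,j\in V$, compute $\hat u(i,j)=\sum_{b\in\mathcal A}X_{bi}(1-X_{bj})$. Set $\hat u(i,i)=0$ and $Q(i)=\{j:\hat u(i,j)\le t\}$.
3. For $a\in\mathcal A$ and $i\in V$, compute $\hat d(a,i)=\sum_{j\in Q(i)}(1-X_{aj})$.
4. Discard $(a,i)$ if $i\in Q(a)$ and $\hat d(a,i)\le\theta p$. Return all other pairs.

**Complexity.** Steps 2 and 3 are matrix products, so the cost is $O(np^2)$.

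### 5.2 Selection along the frontier

Above the threshold, a selector must also identify the undecided pairs. The *cut norm* $\|Y\|_\square$ is the largest absolute value of the sum of the entries of a submatrix of $Y$. We use the following result of Frieze and Kannan (1999).

*For every $\zeta>0$ there is $k(\zeta)$ such that every $Y\in[0,1]^{n\times p}$ has row and column partitions, each with at most $k(\zeta)$ parts, whose matrix $\bar Y$ of block averages satisfies $\|Y-\bar Y\|_\square\le\zeta np$.*

**Algorithm 2 (Block selection).** *Input:* $S$, $\tau\le1-\epsilon_{\rm fp}$ and $\theta\in(0,1)$.

1. Partition $S$ as above with $\zeta=\theta^4$, and set $W=(\bar S-\epsilon_{\rm fp})_+$ entrywise.
2. Let $D=\{W>\theta\}$, and call $K=D^c$ *clear*.
3. Let $F$ contain the pairs $(a,i)$ with $(a,b),(b,i)\in D$ for at least $\theta n$ values of $b\in\mathcal A$. Call $U=D\setminus F$ *undecided*.
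4. Set $\hat m=\sum_{(a,i)\in U}(1-X_{ai})$ and
$$h=\frac{\big(\tau(|K|+\hat m)-|K|\big)_+}{(1-\epsilon_{\rm fp})\,\hat m},$$
with $h=0$ if the numerator is zero.
5. Return $K$, together with each pair of $U$ that has $S_{ai}=0$, independently with probability $h$.

A positive numerator in Step 4 is at most $\tau\hat m$, so $h\in[0,1]$. Appendix B shows that this algorithm approaches the frontier (1) as $\theta\to0$.

## 6 Conditions for Recovery

**Theorem 2 (Simultaneous contamination bound).** Let Assumption 1 hold, let $p\ge2$, and put $B=3\sqrt{2n\log p}/(\gamma^2\theta)$. For every $G$, with probability at least $1-3p^{-2}$, Algorithm 1 selects at most $B$ unsafe interventions for every target.

For every $\eta>0$ there is $\theta=\theta(\kappa,\eta)$ such that, on the same event, $\operatorname{ret}(T)\ge\tau_*-\eta$ for all large $n$, uniformly in $G$.

The bound $B$ involves no unknown labels, so it can be used directly for calibration.

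**Corollary 1 (Corrected selective conformal).** Fix a target $i$ and a test intervention that does not affect it. Suppose that the scores are independent of $S$, and that the test score and the scores of the safe interventions are exchangeable. For $\alpha\in(0,1)$, let
$$j=\big\lfloor\alpha\big(|\widehat{\mathcal A}(i)|-B+1\big)\big\rfloor .$$
Let $\hat q$ be the $j$-th largest score selected by Algorithm 1, with $\hat q=\infty$ if $j\le0$. Then the test score is at most $\hat q$ with probability at least $1-\alpha-3p^{-2}$.

**Theorem 3 (Rate lower bound).** Let Assumption 1 hold and $n\ge2$. Put $\sigma^2=\min\{\epsilon_{\rm fp}(1-\epsilon_{\rm fp}),\ \epsilon_{\rm fn}(1-\epsilon_{\rm fn})\}$. Every selector with $\mathbb E\operatorname{ret}(T)\ge\tau>0$ for all $G$ satisfies
$$\sup_G\ \mathbb E\operatorname{con}(T)\ \ge\ \frac{r\sigma\tau^2}{64\sqrt{2p}}\Big(\frac{n-1}{p}\Big)^2 .$$

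For fixed $\tau\in(0,\tau_*)$, the optimal expected contamination therefore lies between orders $n^{-1/2}$ and $(\log n/n)^{1/2}$.

**Proposition 2 (Weaker noise assumptions).**

(a) Algorithm 2 still attains (1) if independence of the entries is replaced by independence of the rows of $S$, with row covariance matrices of Frobenius norm uniformly $o(p)$.

(b) Under (a), let the false-negative probabilities vary arbitrarily in $[0,\epsilon_{\rm fn}]$. For every $\eta>0$ and small enough $\theta$, the clear set satisfies $\operatorname{ret}(K)\ge\tau_*-\eta$ and $\operatorname{con}(K)\le\eta$ with probability tending to one.

(c) Suppose instead that the $S_{ai}$ are independent with laws $P_{Z_{ai}}$, where $P_0\ne P_1$ are fixed, known and mutually absolutely continuous. Then $\delta^*=0$ if and only if $\tau\le\tau_*$.

In contrast, the false-positive rate cannot be allowed to vary freely.

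**Proposition 3 (Upper bounds on the error rates do not suffice).** Suppose that the tests are independent, but their error probabilities are only known to be at most $\epsilon_{\rm fp}$ and $\epsilon_{\rm fn}$. For all $n$ and $p$ and every selector, some DAG and some admissible error probabilities give
$$\mathbb E\operatorname{con}(T)\ \ge\ \frac{\epsilon_{\rm fp}\,\epsilon_{\rm fn}}{4(1-\epsilon_{\rm fp})(1-\epsilon_{\rm fn})}\ \mathbb P(T\ne\emptyset).$$

**Remark 1 (Conservative tests can hurt).** These upper bounds are what AAL's Assumption 2 provides. Under it, no algorithm has a contamination bound that vanishes with $n$. A block is recognized as safe because its rejection rate equals $\epsilon_{\rm fp}$. Conservative tests allow a block containing true effects to have that same rate.

## 7 Numerical Illustration

The table evaluates Theorem 1 at $\epsilon_{\rm fp}=0.05$. The last three columns give limiting worst-case contamination odds divided by $r$. The entrywise selector has retention $0.95$.

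| $\kappa$ | $\tau_*$ | Optimal, $\tau=0.80$ | Optimal, $\tau=0.95$ | Entrywise |
|---|---|---|---|---|
| 0.25 | 0.246 | 0.90 | 1.78 | 7.00 |
| 0.50 | 0.464 | 0.22 | 0.59 | 3.00 |
| 0.75 | 0.633 | 0.050 | 0.24 | 1.67 |
| 1.00 | 0.732 | 0.008 | 0.12 | 1.00 |

With every gene perturbed, transitivity lowers the worst-case odds about eightfold at equal retention. AAL's synthetic design has $\kappa=0.75$. Their real-data subset has $\kappa\approx0.01$, where $\tau_*\approx0.01$.

## 8 Conclusion

Transitivity removes contamination up to retention $\tau_*(\kappa)$ and no further, and (1) gives the price of retaining more. These are worst-case statements over DAGs with unrestricted degrees. Retention is aggregated over targets, so an individual target may receive few calibration points. Our lower bounds concern selection, and coverage can still be restored by widening the intervals. The bound $B$ holds in finite samples, but its constants make it informative only for very large screens. Improving those constants and closing the $\sqrt{\log n}$ gap remain open.

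# Supplementary Material

## A Proof of Lemma 1 and an Approximate Version

**Step 1 (Reduction to a chain).** We must show that
$$\Phi(w)=\sum_{u\lessdot v}w_uw_v+\rho\sum_{u\prec v}w_uw_v-\rho(1+\lambda)\le0 .$$
Take two incomparable elements of the same part, both with positive weight. The product of their weights does not occur in $\Phi$, so $\Phi$ is affine when weight is moved between them. We can therefore empty one of them without decreasing $\Phi$.

After repeating this, the support in $P_1$ is a chain with weights $x_1,\dots,x_k$. The support in $P_2$ has at most one element, which lies above the first $\ell$ elements of the chain for some $0\le\ell\le k$. Put $x_j=0$ for all other integers $j$. Only consecutive chain elements can form a cover pair, and the element of $P_2$ can cover only the $\ell$-th. Hence
$$\Phi\le\sum_jx_jx_{j+1}+\lambda x_\ell+\rho\Big(\sum_{j<j'}x_jx_{j'}+\lambda\sum_{j\le\ell}x_j\Big)-\rho(1+\lambda).\tag{2}$$
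Define the quadratic form $H(x)=\sum_jx_jx_{j+1}-\frac\rho2\sum_jx_j^2$. We use $\varphi^2=1-\varphi$ throughout.

**Step 2 (The case $\kappa\ge\kappa_0$).** Here $\tau_*\ge\varphi$, so $\rho\le\varphi$. The definition of $\tau_*$ gives
$$1/\rho=2\kappa-1+\sqrt{4\kappa^2-\kappa}.$$
Let $\xi_j=\kappa(x_j+\lambda\mathbf 1\{j=\ell+1\})$, a probability vector. By (2),
$$\kappa^2\Phi\le\sum_j\xi_j\xi_{j+1}+\rho\sum_{j<j'}\xi_j\xi_{j'}-\rho\kappa=H(\xi)-\rho(\kappa-\tfrac12).$$

Among the maximizers of $H$ on the simplex in $\mathbb R^{k+1}$, take one with the smallest support. Closing gaps in the support does not decrease $H$, so we may assume that the support is an interval. Suppose it contains four consecutive indices. The direction $(1,\varphi,-\varphi,-1)$ on these indices sums to zero, and
$$H(1,\varphi,-\varphi,-1)=(\varphi-\rho)(1+\varphi^2)\ge0 .$$
Thus $H$ is convex along this direction. An endpoint of the feasible segment is then a maximizer with smaller support, a contradiction.

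So the maximizer lives on three consecutive coordinates. If the middle one is $y$, then $H\le y(1-y)-\rho\big(y^2/2+(1-y)^2/4\big)$. By the AM–GM inequality,
$$\kappa-\tfrac12+\tfrac{y^2}2+\tfrac{(1-y)^2}4=\kappa y^2+(\kappa-\tfrac14)(1-y)^2+(2\kappa-1)y(1-y)\ \ge\ \frac{y(1-y)}{\rho}.\tag{3}$$
Hence $\Phi\le0$. Equality holds in (3) at $y=(1+\tau_*)/(3+\tau_*)$.

**Step 3 (The case $\kappa\le\kappa_0$).** Here $\lambda\ge1-\varphi$, and $\tau_*$ is the positive root of $(1+\lambda\tau_*)^2=4(1-\tau_*)$. This root decreases in $\lambda$, so $\tau_*\le\varphi$ and $\rho\ge\varphi$. Put $y=\sqrt{1-\tau_*}\ge\varphi$. Then
$$\rho=\frac{y^2}{1-y^2},\qquad\lambda=\frac{2y-1}{1-y^2},\qquad y(1-y)+\lambda y=\rho(1-y+y^2).\tag{4}$$
The right side of (2) equals $\Psi(x)-\rho/2$, where
$$\Psi(x)=H(x)+\lambda x_\ell-\rho\lambda\sum_{j>\ell}x_j .$$
Let $x^\circ_{\ell-1}=1-y$ and $x^\circ_\ell=y$, with all other coordinates zero. By (4), $\Psi(x^\circ)=\rho/2$. It remains to show that $\Psi(x)\le\Psi(x^\circ)$.

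Put $\mu=y/(1+y)$. The partial derivatives of $\Psi$ at $x^\circ$ are
$$\partial_{\ell-1}=y-\rho(1-y)=\mu,\qquad\partial_\ell=1-y-\rho y+\lambda=\mu,$$
$$\partial_{\ell-2}=1-y\le\mu,\qquad\partial_{\ell+1}=y-\rho\lambda\le\mu .$$
The inequalities use $y\ge\varphi$ and $\lambda\ge1-y$. All other derivatives are nonpositive.

Let $\Delta=x-x^\circ$, $s=1-x_{\ell-1}-x_\ell$ and $e=x_{\ell-2}+x_{\ell+1}$, so that $0\le e\le s\le1$. Since $\Delta$ sums to zero,
$$\Psi(x)-\Psi(x^\circ)=\sum_j(\partial_j-\mu)\Delta_j+H(\Delta)\le-\mu(s-e)+H(\Delta).$$
Write $\Delta_{\ell-1}=-s/2+d$ and $\Delta_\ell=-s/2-d$. The other coordinates of $\Delta$ are nonnegative and sum to $s$. Their consecutive products sum to at most $s^2/4$, because each pairs an even index with an odd one. Dropping their squares gives
$$\begin{aligned}H(\Delta)&\le\frac{(2-\rho)s^2}4-\frac{se}2+|d|e-(1+\rho)d^2\\&\le\frac{(2-\rho)s^2}4-\frac{se}2+\frac{e^2}{4(1+\rho)}\ \le\ \frac{2-\rho}4\,s(s-e).\end{aligned}$$
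The last step uses $e\le s$ and $1/(1+\rho)\le\rho$. Finally,
$$\frac{(2-\rho)s}4\le\frac{2-\varphi}4<\frac{\varphi}{1+\varphi}\le\mu .$$
Hence $\Psi(x)\le\Psi(x^\circ)$.

**Tightness.** Define layer proportions
$$(\pi_1,\pi_2,\pi_3)=\begin{cases}\big(\kappa(1-y),\ \kappa y,\ 1-\kappa\big)\ \text{ with }y=\sqrt{1-\tau_*},&\kappa\le\kappa_0,\\[1mm] (1,\ 1+\tau_*,\ 1)/(3+\tau_*),&\kappa\ge\kappa_0.\end{cases}$$
In the second case $\pi_3-(1-\kappa)=\kappa(\tau_*^2+\tau_*-1)\ge0$. So in both cases the last layer has room for all of $P_2$. By (4) and the equality case of (3),
$$\pi_1\pi_2+\pi_2\pi_3=\rho\,(\kappa-\pi_1\pi_2-\pi_2\pi_3-\pi_1\pi_3).\tag{5}$$
The complete three-layer order with layer weights $\pi_j/\kappa$ therefore attains equality. ∎

The algorithms produce relations that are only approximately transitive. The next lemma covers them.

**Lemma 2 (Approximate version).** For every $\kappa$ and $\eta>0$ there is $\beta>0$ with the following property. Let $n\ge1/\beta$ and $|n/p-\kappa|\le\beta$. Suppose that $D,F\subseteq\mathcal A\times V$ satisfy:

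1. $|Z\setminus D|\le\beta n^2$ and $|F\setminus Z|\le\beta n^2$;
2. at most $\beta n^3$ triples $(a,b,i)$ have $(a,b),(b,i)\in D$ and $(a,i)\notin F$.

Then $|D\setminus F|\le\rho|D^c|+\eta n^2$.

*Proof.* Call $a,b\in\mathcal A$ *mutual* if $(a,b),(b,a)\in D$, and let $c(b)$ count the nodes mutual with $b$. Suppose that $a\ne a'$ are both mutual with $b$. By acyclicity, one of $(a,a')$ and $(a',a)$ is safe. That pair either lies in $F\setminus Z$ or forms with $b$ a triple counted in condition 2. Thus $\sum_bc(b)^2\le n^2+4\beta n^3\le5\beta n^3$. By Cauchy–Schwarz, there are at most $\sqrt{5\beta}\,n^2$ mutual pairs.

Fix $k$. Draw $k$ independent uniform points of $\mathcal A$, each with weight $1/k$. If $\kappa<1$, also draw one uniform point of $V\setminus\mathcal A$, with weight $\lambda$. As $\beta\to0$, the following hold with probability $1-o(1)$, uniformly in $G,D,F$:

- the sampled points are distinct;
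- no pair of distinct sampled points is mutual or lies in $(Z\setminus D)\cup(F\setminus Z)$;
- no triple of distinct sampled points is counted in condition 2.

On this event, write $u\prec v$ for distinct sampled points with $(u,v)\in D$. The relation is asymmetric. If $u\prec v\prec z$, then $(u,z)$ lies in $F$, hence in $Z$, hence in $D$. So $\prec$ is a strict partial order, and each of its pairs outside $F$ is a cover pair. The point outside $\mathcal A$ is maximal.

For $Y\subseteq\mathcal A\times V$, let $w(Y)$ be the sum of $w_uw_v$ over ordered pairs of different draws with $(u,v)\in Y$. On the event above, Lemma 1 gives
$$w(D\setminus F)\le\rho\big(w(D^c)+1/k\big).$$
We always have $0\le w(Y)\le1+\lambda$, and $\big|\mathbb Ew(Y)-|Y|/n^2\big|\le1/k+o(1)$. When $\kappa=1$, the latter uses that the omitted columns contain $O(\beta)n^2$ pairs. Take expectations, choose $k$ large, and then choose $\beta$ small. ∎

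## B Proof of Theorem 1

Let $\omega$ be the right side of (1). On the interval $I=((1-\tau)/\tau,\ \rho)$, which is nonempty exactly when $\tau>\tau_*$, define
$$f(x)=\frac{\rho-x}{x}\Big(1-\frac1{\tau(1+x)}\Big).$$
Substitute $v=x/(1+x)$, which ranges over $(1-\tau,\ 1-\tau_*)$. Then
$$f(x)=\frac{(1-\tau_*-v)\,(v-(1-\tau))}{\tau\tau_*\,v}.$$
By the AM–GM inequality, this is largest at $v=\sqrt{(1-\tau)(1-\tau_*)}$. Therefore, for $\tau>\tau_*$,
$$\max_{x\in I}\ r f(x)=\omega.\tag{6}$$

### B.1 Lower bound

**Step 1 (Construction).** Let $\tau_*<\tau<1$. Let $x$ attain (6), and put $q=1-x/\rho\in(0,1)$. Fix layers $L_1,L_2,L_3$ with $|L_j|/p\to\pi_j$ and $V\setminus\mathcal A\subseteq L_3$. Include all edges in $L_1\times L_3$. Include each edge in $U_0=(L_1\times L_2)\cup(L_2\times L_3)$ independently with probability $q$.

The graph is transitively closed, so $Z$ consists of its edges and the diagonal. Let $K_0$ be the set of pairs in $\mathcal A\times V$ outside $U_0$ and $L_1\times L_3$. By (5), $|K_0|$ is of order $n^2$ and $|U_0|/|K_0|\to\rho$. Hence $N/|K_0|\to1+\rho(1-q)=1+x$ in probability.

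**Step 2 (Posterior odds).** Condition on $S$ and on the selector's randomness, which fixes $T$. The labels in $U_0$ remain independent. The likelihood ratio of a test is $r$ when $S_{ai}=0$ and exceeds $1$ when $S_{ai}=1$. So each pair in $U_0$ has posterior odds of being unsafe at least
$$c=\frac{rq}{1-q}=\frac{r(\rho-x)}{x}.$$
The bounded variables $Z_{ai}-c(1-Z_{ai})$, for $(a,i)\in U_0$, thus have nonnegative conditional means. At least $|T\setminus Z|-|K_0|$ selected safe pairs lie in $U_0$. Summing over $T\cap U_0$ and applying Chebyshev's inequality gives
$$|T\cap Z|\ge c\big(|T\setminus Z|-|K_0|\big)-o_P(n^2).\tag{7}$$

**Step 3 (Combining).** On the event $\operatorname{ret}(T)\ge\tau-\eta$, inequality (7) yields
$$\frac{|T\cap Z|}{|T\setminus Z|}\ge c\Big(1-\frac1{(\tau-\eta)(1+x)}\Big)-o_P(1).$$
As $\eta\to0$, the main term tends to $rf(x)=\omega$. Suppose that $\delta/(1-\delta)<\omega$ and that $\eta$ is small. Then every selector fails the requirement in Definition 1 with probability tending to one under this random graph. It therefore fails for some sequence of fixed graphs.

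### B.2 Upper bound

Run Algorithm 2 with $\theta$ fixed. All $o_P$ terms below are uniform in $G$.

**Step 1 (Noise).** Put $E=S-\mathbb ES$, and let $Y$ be $E$ with its entries set to zero either on $Z$ or off $Z$. The rows $Y_a$ are independent and centered. Their covariance matrices satisfy $\|\Sigma_a\|_F=o(p)$. Hence
$$\mathbb E\|Y\|_{\rm op}^4\le\sum_{a,b}\mathbb E\langle Y_a,Y_b\rangle^2\le np^2+\sum_{a\ne b}\operatorname{tr}(\Sigma_a\Sigma_b)=o(n^4).$$
So $\|Y\|_\square\le\sqrt{np}\,\|Y\|_{\rm op}=o_P(n^2)$.

The number of blocks is bounded. For every union $J$ of blocks, even one chosen from the data, the sums of $E$ over $J\cap Z$ and over $J\setminus Z$ are therefore $o_P(n^2)$. The sets $K$ and $D$ are unions of blocks. So are $F$ and $U$, because membership of $(a,i)$ in $F$ depends only on the row class of $a$ and the column class of $i$.

**Step 2 (Most clear pairs are safe).** Let $M=\mathbb ES-\epsilon_{\rm fp}$, so that $\gamma Z\le M\le Z$ entrywise. Then
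$$\gamma|Z\cap K|\le\sum_KM=\sum_K(\bar S-\epsilon_{\rm fp})+o_P(n^2)\le\theta np+o_P(n^2).$$

**Step 3 (Few pairs in $F$ are safe).** Since $M\ge0$, Step 1 shows that the negative entries of $\bar S-\epsilon_{\rm fp}$ have total absolute value $o_P(n^2)$. Hence $\|W-M\|_\square\le\theta^4np+o_P(n^2)$. Define
$$\Lambda(P,P')=\sum_{a,b\in\mathcal A,\ i\in V}P_{ab}\,P'_{bi}\,(1-Z_{ai}).$$
Transitivity gives $\Lambda(M,M)=0$, so
$$\Lambda(W,W)=\Lambda(W-M,W)+\Lambda(M,W-M)\le(p+n)\|W-M\|_\square .$$
For the inequality, fix $i$ in the first term and $a$ in the second. Then use $|u^\top Yv|\le\|Y\|_\square$ for vectors $u,v$ with entries in $[0,1]$.

Each pair of $F\setminus Z$ contributes at least $\theta^3n$ to $\Lambda(W,W)$. Thus $|F\setminus Z|\le2\theta p^2+o_P(n^2)$.

**Step 4 (The number of undecided pairs).** By the definition of $F$, at most $\theta n^2p$ triples are counted in condition 2 of Lemma 2. Steps 2 and 3 supply condition 1 when $\theta$ is small.

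Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold, with probability tending to one, up to an additive error $g(\theta)n^2$, where $g(\theta)\to0$ as $\theta\to0$. Let $m=|U\setminus Z|$. Lemma 2 and Steps 2 and 3 give
$$|U|\lesssim\rho|K|,\qquad|K\cap Z|\approx0,\qquad N\approx|K|+m.\tag{8}$$
In particular, $|K\setminus Z|\gtrsim N/(1+\rho)=\tau_*N$. Since $N\ge n(n-1)/2$, selecting $K$ alone shows that $\delta^*=0$ for every $\tau\le\tau_*$.

**Step 5 (The remaining selection).** Let $\tau\le1-\epsilon_{\rm fp}$. By Step 1, $\hat m\approx m$. Also by Step 1, the pairs of $U$ with $S_{ai}=0$ comprise $\approx(1-\epsilon_{\rm fp})\hat m$ safe pairs and $\approx\epsilon_{\rm fn}(|U|-\hat m)$ unsafe pairs. Chebyshev's inequality for the random selection, together with (8), gives
$$|T\setminus Z|\approx|K|+h(1-\epsilon_{\rm fp})\hat m=\max\{|K|,\ \tau(|K|+\hat m)\}\gtrsim\tau N,$$
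$$|T\cap Z|\lesssim h\,\epsilon_{\rm fn}(\rho|K|-\hat m).$$
If $h=0$ or $\hat m\ge\rho|K|$, the last bound is nonpositive. Otherwise $x=\hat m/|K|$ lies in $I$, and by (6),
$$h\,\epsilon_{\rm fn}(\rho|K|-\hat m)=rf(x)\,\tau(|K|+\hat m)\le\omega\,\tau(|K|+\hat m).$$
In all cases $|T\cap Z|\lesssim\omega|T\setminus Z|$. Taking $\theta$ small completes the proof. ∎

## C Proof of Theorem 2 and Corollary 1

Define
$$u(i,j)=\sum_{b\in\mathcal A}Z_{bi}(1-Z_{bj}),\qquad d(a,i)=\sum_{j\in Q(i)}(1-Z_{aj}).$$

**Step 1 (Concentration).** For $i\ne j$, the statistic $\hat u(i,j)$ has mean $u(i,j)$. It is a sum of $n$ independent terms, each confined to an interval of length at most $\gamma^{-2}$. By Hoeffding's inequality and a union bound, with probability at least $1-2p^{-2}$,
$$|\hat u(i,j)-u(i,j)|\le t\quad\text{for all }i,j.\tag{9}$$

For fixed signs $s_a\in\{\pm1\}$ and a fixed set $Q\subseteq V$, Hoeffding's inequality also gives
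$$\mathbb P\Big(\sum_as_a\sum_{j\in Q}(X_{aj}-Z_{aj})>tp\Big)\le\exp(-2\gamma^2t^2p/n)\le p^{-4p}.$$
There are at most $4^p\le p^{2p}$ choices of signs and sets. So with probability at least $1-p^{-2}$, no choice exceeds $tp$. This covers the data-dependent sets $Q(i)$ and gives
$$\sum_{a\in\mathcal A}|\hat d(a,i)-d(a,i)|\le tp\quad\text{for all }i.\tag{10}$$
Assume (9) and (10) from now on.

**Step 2 (Contamination).** Fix $i$. If $Z_{ai}=1$, transitivity gives $u(a,i)=0$, so $i\in Q(a)$ by (9). Such an $a$ is selected only if $\hat d(a,i)>\theta p$. By (9), every $j\in Q(i)$ has $u(i,j)\le2t$. Therefore
$$\sum_{a:\,Z_{ai}=1}d(a,i)=\sum_{j\in Q(i)}u(i,j)\le2tp .$$
With (10), this gives $\sum_{a:Z_{ai}=1}|\hat d(a,i)|\le3tp$. At most $3t/\theta=B$ of these terms can exceed $\theta p$.

**Step 3 (Retention).** We apply Lemma 2 with $D=T^c$ and $F=Z$. By Step 2, $|Z\setminus D|\le Bp=o(n^2)$. If $(b,j)\in D$, then $j\in Q(b)$. So by (10), the number of triples in condition 2 is at most
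$$\sum_{a,b\in\mathcal A:\ (a,b)\in D}d(a,b)\le\theta pn^2+ntp .$$
Take $\beta$ from Lemma 2 for the tolerance $\eta/4$, and take $\theta=\beta\kappa/2$. For large $n$, the lemma gives $|D\setminus Z|\le\rho|T|+\eta n^2/4$. Hence
$$N=|T\setminus Z|+|D\setminus Z|\le(1+\rho)|T\setminus Z|+\rho Bp+\eta n^2/4 .$$
Since $N\ge n(n-1)/2$, we obtain $\operatorname{ret}(T)\ge\tau_*-\eta$ for large $n$. ∎

**Proof of Corollary 1.** We use the standard rank argument, as in AAL's Appendix A. Condition on a value of $S$ for which the bound $B$ holds, and suppose that $j\ge1$. The number $m$ of selected safe interventions is at least $|\widehat{\mathcal A}(i)|-B$.

If the test score exceeds $\hat q$, then fewer than $j$ of the $m$ selected safe scores are at least as large as it. Among any $m+1$ numbers, at most $j$ have this property relative to the others. By exchangeability, the conditional miscoverage is at most $j/(m+1)\le\alpha$. ∎

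## D Proof of Theorem 3

Put $s=\tau(n-1)/(4p)$ and $q=s\sigma/\sqrt{2p}$. Label each node of $\mathcal A$ a source or a sink by independent fair coin flips. All other nodes are sinks. Include each source-to-sink edge independently with probability $q$. There are no directed paths of length two.

Fix $a\in\mathcal A$ and $i\ne a$. Let $\mathcal E$ be the event that $a$ is a source and $i$ is a sink, so that $\mathbb P(\mathcal E)\ge1/4$.

Given the labels, the entries of $S$ are independent, with means in $[\epsilon_{\rm fp},1-\epsilon_{\rm fn}]$. Relabeling $a$ and $i$ changes at most $4p$ of these means, each by at most $q$. Each changed entry contributes at most $q^2/\sigma^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $q\sqrt{2p}/\sigma=s$. Thus
$$\mathbb P\big((a,i)\in T\mid\mathcal E\big)\ge\mathbb P\big((a,i)\in T\big)-s .$$

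Given labels in $\mathcal E$, conditioning further on $Z_{ai}=1$ changes only the law of $S_{ai}$. It multiplies the probability of each value by at least $r$. Hence
$$\mathbb P\big((a,i)\in T\cap Z\big)\ge\frac{qr}4\Big(\mathbb P\big((a,i)\in T\big)-s\Big).$$
The expected number of selected off-diagonal pairs is at least $\tau n(n-1)/2=2snp$. Summing over pairs gives $\mathbb E|T\cap Z|\ge qrs\,np/4$. Since $|T|\le np$, we get $\mathbb E\operatorname{con}(T)\ge qrs/4$, which is the stated bound. It holds on average over the random graph, and hence for some $G$. ∎

## E Proof of Propositions 1–3

**Proposition 1.** Let $a\ne i$. Discarding $(a,i)$ requires that no $b\in\mathcal A$ has $S_{ba}=1$ and $S_{bi}=0$. Each $b$ has this pattern with probability at least $\epsilon_{\rm fp}\epsilon_{\rm fn}$, independently of the others. A union bound over pairs finishes the proof. ∎

**Proposition 2.** Appendix B.2 uses independence of the tests only in Step 1. That step needs only independent rows and $\|\Sigma_a\|_F=o(p)$. Setting fixed coordinates of a row to zero cannot increase this norm, so (a) follows.

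Steps 1–4 use the error probabilities only through $\gamma Z\le M\le Z$. This still holds in (b), so (b) follows from (8).

For (c), choose an event that is more likely under $P_1$ than under $P_0$. Its indicator satisfies Assumption 1, so $\delta^*=0$ for $\tau\le\tau_*$.

For $\tau>\tau_*$, use the graph of Appendix B.1. Given $\zeta>0$, choose $r'>0$ with $P_0(dP_1/dP_0<r')\le\zeta$. At most $\zeta np+o_P(n^2)$ safe pairs have likelihood ratio below $r'$. Apply the argument for (7) to the pairs of $T\cap U_0$ whose likelihood ratio is at least $r'$. This gives
$$|T\cap Z|\ge\frac{r'q}{1-q}\big(|T\setminus Z|-|K_0|-\zeta np\big)-o_P(n^2).$$
Since $\tau(1+x)>1$, the right side is of order $n^2$ on the event $\operatorname{ret}(T)\ge\tau-\eta$, once $\zeta$ and $\eta$ are small. Hence $\delta^*>0$. ∎

**Proposition 3.** Use the random graph of Appendix D with $q=\epsilon_{\rm fp}/(1-\epsilon_{\rm fn})<1$. Give safe source-to-sink pairs false-positive probability $0$, and all other safe pairs false-positive probability $\epsilon_{\rm fp}$. Give unsafe pairs false-negative probability $\epsilon_{\rm fn}$.

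Given the labels, the entries of $S$ are independent. Every off-diagonal entry has mean $\epsilon_{\rm fp}$ and every diagonal entry has mean $1-\epsilon_{\rm fn}$. So $S$ is independent of the labels. Given $S$, each off-diagonal pair is therefore source-to-sink with probability at least $1/4$.

Such a pair is unsafe with probability $1$ if $S_{ai}=1$, and with probability $qr$ if $S_{ai}=0$. Diagonal pairs are always unsafe. Hence $\mathbb P(Z_{ai}=1\mid S)\ge qr/4$ for every pair, and
$$\mathbb E\Big[\operatorname{con}(T)-\frac{qr}4\,\mathbf 1\{T\ne\emptyset\}\Big]\ge0 .$$
The same inequality then holds conditionally on some realization of the labels and the graph. ∎
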